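# Who can afford to object? A characterisation of lazy equilibria in multi-winner approval voting with lexicographic tie-breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy voter casts a shortest ballot among her best responses. For multi-winner approval voting with lexicographic tie-breaking, Lee [6] determined the pure Nash equilibrium outcomes for such voters when everybody's ideal candidates fit into the committee, and gave necessary conditions otherwise. To our knowledge, a complete characterisation was available only for a single winner.

We give necessary and sufficient conditions for every committee size $k$, every ballot-length restriction, and all order weighted average utilities with strict preferences. Under Lee's full-rank assumption, which covers additive utilities, the conditions say that the winners who need a vote are divided among their supporters, and that every voter with an objection holds a share which deters her. With full-rank utilities and unrestricted ballots, the largest possible number of equilibrium committees lies between $2^{k-1}$ and $2^{k+1}$. In that setting all equilibrium committees can be listed in time $12^k$ times a polynomial, but deciding existence is NP-complete already for two additive voters.

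When utilities are full-rank and every voter type occurs more than $k$ times, the conditions become ordinal. Tightening a ballot-length restriction then never removes an equilibrium committee, and without a restriction there is at most one.

*Keywords:* multi-winner elections, approval voting, lazy voters, Nash equilibria, ballot-length restrictions

## 1. Introduction

This paper concerns elections in which each voter approves a set of candidates and the $k$ most approved candidates form the committee, with ties settled by a fixed priority order. Such elections have many implausible Nash equilibria, because a voter who cannot affect the result may cast any ballot. A standard remedy is to assume that voters are lazy: among the ballots that serve them best, they choose a shortest one.

For $k=1$ the resulting equilibria are well understood. Elkind et al. [2] characterised them in terms of the voters' rankings, and showed that the equilibrium winner is unique, when there is one, and can be found in polynomial time. Lee [6] extended the model to committees. His analysis is complete when the committee can hold all the voters' ideal candidates. When preferences are more diverse, his theorem gives a necessary condition, which concerns the elected candidate of lowest priority.

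That condition is not sufficient, for a reason with no single-winner counterpart. To remove one winner, a voter must also abandon every winner of lower priority who depends on her vote. Whether she wants to do so depends on which winners she is responsible for and on how much she values them. Stability therefore turns on how the votes are divided among the voters.

**Contributions.** Throughout, preferences over candidates are strict and committees are evaluated by order weighted averages, as in [6].

First, we characterise the lazy equilibria for every committee size and ballot-length restriction. Proposition 1 does so for arbitrary weights, and Theorem 1 gives the structural form under full rank. For full-rank utilities and unrestricted ballots, Theorem 2 strengthens Lee's necessary condition to the strongest one that does not refer to cardinal utilities.

Second, for full-rank electorates in which every voter type occurs more than $k$ times, we obtain a purely ordinal characterisation. It shows that shorter ballots can only add equilibrium committees (Theorem 3).

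Third, for full-rank utilities and unrestricted ballots, we determine the maximum number of equilibrium committees to within a factor of four (Theorem 4). In the same setting, existence is NP-complete but fixed-parameter tractable in $k$ (Theorems 5 and 6).

**Outline and structure.** Section 2 reviews earlier work and Section 3 sets out the model. Section 4 describes best responses, Section 5 contains the equilibrium analysis, and Section 6 concludes. Two proofs are deferred to the appendix.

## 2. Related literature

Desmedt and Elkind [1] study plurality elections with lazy voters and random tie-breaking. Elkind et al. [2] compare three tie-breaking rules. Under the lexicographic rule, they show that a lazy equilibrium exists exactly when the top-priority candidate is everybody's favourite, or some other candidate is somebody's favourite and is unanimously preferred to all candidates of higher priority. Their hardness results for lazy voters require randomised tie-breaking, whereas ours holds under the lexicographic rule.

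The closest work is Lee [6], from which we take the model, the ideal sets and the full-rank assumption. Lee shows that equilibrium scores are zero for losers and at most one for winners (his Proposition 2). Under full rank, an equilibrium committee either contains or is contained in the union of the ideal sets (his Lemma 5). His Theorem 1 settles the first case, and his Theorem 2 gives necessary conditions in the second. We complete the second case, and also allow ballot-length restrictions below $k$.

Other games on approval-based committee elections address different questions. Lee [7] considers costly voting in connection with proportional representation, Haret et al. [5] study budgeting games, and Venema-Los et al. [10] study games between parties under limited voting.

Two of our tools come from elsewhere. Finding a best response by fixing a threshold and then choosing greedily is familiar from work on multi-winner manipulation; see Meir et al. [8] and Obraztsova et al. [9]. Lemma 1 is a version of this idea that keeps track of ballot length. Our upper bound on the number of equilibria uses a set-pair theorem of Füredi [3].

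## 3. Model

### 3.1. Voters, candidates and preferences

There is a set $N$ of $n$ voters, a set $C=\{c_1,\dots,c_m\}$ of candidates, and a committee size $1\le k<m$. A *committee* is a $k$-element subset $W$ of $C$, and the candidates outside it are its *losers*. We write $W-y+x$ for $(W\setminus\{y\})\cup\{x\}$.

Voter $i$ has an injective utility function $u_i:C\to\mathbb R$, which induces a ranking $\succ_i$. When the voter is clear from context, $W_{(j)}$ denotes her $j$-th favourite member of $W$. She evaluates committees by an order weighted average (OWA) [11],
$$U_i(W)=\sum_{j=1}^k\lambda^{(i)}_j\,u_i(W_{(j)}),$$
where the weights are nonnegative and not all zero. Replacing a member by a preferred candidate weakly improves every $W_{(j)}$, so it never lowers $U_i$.

**Definition 1.** *[Ideal sets and full rank]* Let $j^*(i)$ be the largest $j$ with $\lambda^{(i)}_j>0$. The *ideal set* $W_i^*$ consists of voter $i$'s $j^*(i)$ favourite candidates, and $W^*=\bigcup_i W_i^*$. Utilities are *full-rank* if $\lambda_j^{(i)}>0$ for all $i$ and all $j\le j^*(i)$.

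Additive utilities, for which all weights equal one, are full-rank. So are the utilities of voters who care only about their favourite winner. Weights may differ between voters.

### 3.2. The voting rule and lazy equilibria

Each voter casts a ballot $A_i\subseteq C$ of length $|A_i|\le R$, where $R\ge1$ is the ballot-length restriction. The *score* of a candidate is the number of ballots containing it.

The priority order is $c_1\triangleright\dots\triangleright c_m$. If $x\triangleright y$, we call $x$ *earlier* and $y$ *later*; these two words always refer to priority. Candidate $x$ *beats* $y$ if it has a higher score, or has the same score and is earlier. This defines the *finishing order*, whose first $k$ candidates are elected.

**Definition 2.** *[Lazy-PNE]* A permitted ballot is a *minimal best response* (MBR) if it maximises the voter's utility over all permitted ballots, given the other ballots, and no shorter ballot does so. A pair $(W,A)$ is a *lazy pure Nash equilibrium* (lazy-PNE) if the profile $A$ elects $W$ and every $A_i$ is an MBR. We then call $W$ an *equilibrium committee*.

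## 4. Best responses under ballot-length restrictions

We first show that a voter need consider only one ballot of each length. With $\ell$ approvals she cannot dislodge the leading $k-\ell$ candidates, so she should fill the other $\ell$ seats with the best candidates within reach.

**Definition 3.** *[Greedy committees]* Fix a voter $i$ and the other ballots. Let $q_1,\dots,q_m$ be the finishing order when $i$ abstains. For $0\le\ell\le k$, let $Q_\ell$ consist of $q_{k-\ell+1}$ and those $q_j$ with $j>k-\ell+1$ that would beat $q_{k-\ell+1}$ if $q_j$ alone gained one approval. Call $\ell$ *admissible* if $|Q_\ell|\ge\ell$. In that case put
$$G_{i,\ell}=\{q_1,\dots,q_{k-\ell}\}\cup\{\text{voter $i$'s $\ell$ favourite members of }Q_\ell\}.$$

**Lemma 1.**

(a) *If $\ell$ is admissible, some ballot of length $\ell$ elects $G_{i,\ell}$.*

(b) *If a ballot $A_i'$ elects $W'$, there is an admissible $\ell\le|A_i'|$ with $\{q_1,\dots,q_{k-\ell}\}\subseteq W'$ and $U_i(W')\le U_i(G_{i,\ell})$.*

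*Proof.* (a) Let $i$ approve her $\ell$ favourite members of $Q_\ell$. A candidate outside $G_{i,\ell}$ is some $q_j$ with $j\ge k-\ell+1$, and it gains no approval. It is still beaten by $q_1,\dots,q_{k-\ell}$. By the definition of $Q_\ell$, it is also beaten by every candidate that $i$ approves.

(b) The first $q_j$ outside $W'$ has $j\le k+1$; write $j=k-\ell+1$. The $\ell$ members of $W'\setminus\{q_1,\dots,q_{k-\ell}\}$ finish behind $q_j$ when $i$ abstains, but beat it when she casts $A_i'$. Hence they all lie in $A_i'\cap Q_\ell$. So $\ell$ is admissible and $\ell\le|A_i'|$. Replacing these members by her $\ell$ favourites in $Q_\ell$ does not lower $U_i$. ∎

In particular, every $R\ge k$ gives the same MBR ballots, as already follows from [6]. From now on we take $1\le R\le k$, with $R=k$ representing unrestricted ballots.

We next compare committees through single exchanges.

**Definition 4.** *[Improving swaps and sponsors]* Let $x\notin W$ and $y\in W$. The swap $(x,y)$ is *improving* for $i$ if $x\succ_i y$ and $x\succ_i W_{(j^*(i))}$. Voter $i$ *sponsors* the members of
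$$P_i(W)=\{y\in W\cap W_i^*:\ y\succ_i x\text{ for every }x\notin W\}.$$

The set $P_i(W)$ is an initial segment of $i$'s ranking, and no swap that removes one of its members is improving for her. If $x\in W_i^*\setminus W$, the requirement $x\succ_i W_{(j^*(i))}$ holds automatically, because she prefers fewer than $j^*(i)$ candidates to $x$.

Part (a) of the next lemma is a slight extension of Lemma 4 of [6]. The proof is in the appendix.

**Lemma 2.** *Suppose that utilities are full-rank, and let $W,W'$ be committees.*

(a) *If $(x,y)$ is improving for $i$ at $W$, then $U_i(W-y+x)>U_i(W)$.*

(b) *If no swap $(x,y)$ with $x\in W'\setminus W$ and $y\in W\setminus W'$ is improving for $i$ at $W$, then $U_i(W')\le U_i(W)$. The inequality is strict if in addition $P_i(W)\not\subseteq W'$.*

## 5. Equilibrium analysis: structure, number and computation

### 5.1. Characterising lazy equilibria

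Given a committee $W$, let $d$ be its earliest loser. Let $F(W)$ be the set of candidates earlier than $d$, and let $V(W)=W\setminus F(W)$. The members of $F(W)$ can win on priority alone, while those of $V(W)$ need a vote.

A profile *divides* $V(W)$ if its ballots are pairwise disjoint, have length at most $R$, and have union $V(W)$. Under such a profile the finishing order is $V(W)$, then $F(W)$, then the losers, each group in priority order. We call the last $R$ members of $W$ in this order *exposed*.

**Proposition 1.** *For arbitrary OWA weights and any $R$, the pair $(W,A)$ is a lazy-PNE if and only if $A$ divides $V(W)$ and, for every voter $i$ and every admissible $\ell\le R$,*
$$U_i(W)\ge U_i(G_{i,\ell}),\quad\text{with strict inequality when }\ell<|A_i|.$$

*Proof.* We begin as in Proposition 2 of [6]. In a lazy-PNE, no approval can be withdrawn without changing the outcome. Hence losers have score zero. Given this, an approval could be withdrawn from any member of $F(W)$, and from any winner with score at least two. On the other hand, each member of $V(W)$ needs an approval to beat $d$. So $A$ divides $V(W)$.

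Conversely, a profile that divides $V(W)$ elects $W$. By Lemma 1, the displayed inequalities say exactly that $A_i$ is an MBR. ∎

When $A$ divides $V(W)$, the other voters give one approval to each member of $V(W)\setminus A_i$ and none to anyone else. Thus voter $i$'s greedy committees depend on the profile only through $W$ and $A_i$, and we write $G_{i,\ell}(W,A_i)$.

Under full rank, most of the inequalities in Proposition 1 can be replaced by conditions on rankings. Cardinal utilities matter only for voters who could profit from a swap if they had no winners of their own to protect.

**Definition 5.** *[Objections and deterrence]* Voter $i$ *objects* to $y\in W$ if $y$ is exposed and she has an improving swap $(x,y)$ with $y\in F(W)$ or $x\triangleright y$. A set $S\subseteq V(W)$ *deters* $i$ if
$$U_i(W)\ge U_i\big(G_{i,\ell}(W,S)\big)\quad\text{for every admissible $\ell$ with }|S|<\ell\le R.$$

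**Theorem 1.** *Suppose that utilities are full-rank, and let $R$ be arbitrary. The pair $(W,A)$ is a lazy-PNE if and only if*

(i) *$A$ divides $V(W)$;*

(ii) *$A_i\subseteq P_i(W)$ for every voter $i$; and*

(iii) *every voter $i$ who objects to a member of $W$ is deterred by $A_i$.*

*Moreover, in a lazy-PNE no objecting voter abstains.*

*Proof.* Write $F=F(W)$ and $V=V(W)$.

*Necessity.* Conditions (i) and (iii) follow from Proposition 1. For (ii), let $y\in A_i$. Withdrawing this approval elects $W-y+d$. If $y$ were not among $i$'s $j^*(i)$ favourite members of $W$, the shorter ballot would be at least as good for her. Hence $y\succeq_i W_{(j^*(i))}$.

If she preferred a loser $x$ to $y$, the swap $(x,y)$ would therefore be improving. The ballot $A_i-y+x$ elects $W-y+x$, so this is impossible by Lemma 2(a). Thus all candidates she prefers to $y$ lie in $W$, and there are fewer than $j^*(i)$ of them. This gives $y\in P_i(W)$.

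*Sufficiency.* Fix $i$ and put $B=V\setminus A_i$. When $i$ abstains, the finishing order starts with $B$, then $F$, then $d$, and $|B\cup F|=k-|A_i|$. Let a permitted ballot $A_i'$ elect $W'$.

Suppose first that $|A_i'|\le|A_i|$. Lemma 1(b) gives $B\cup F\subseteq W'$, so $W\setminus W'\subseteq A_i\subseteq P_i(W)$. By Lemma 2(b), $U_i(W')\le U_i(W)$. If $|A_i'|<|A_i|$, then also $d\in W'$, so $W'\ne W$ and the inequality is strict.

It remains to show that no longer ballot is strictly better. Suppose that $i$ objects. By Lemma 1(b), $U_i(W')\le U_i(G_{i,\ell})$ for some admissible $\ell\le R$. If $\ell\le|A_i|$, this is at most $U_i(W)$ by Lemma 1(a) and the previous paragraph. If $\ell>|A_i|$, it is at most $U_i(W)$ by (iii).

Suppose instead that $i$ does not object, and take $x\in W'\setminus W$ and $y\in W\setminus W'$. We claim that $(x,y)$ is not improving. For $y\in A_i$ this follows from (ii), so let $y\in B\cup F$. By Lemma 1(b), $y$ is not among the first $k-R$ candidates when $i$ abstains. Her abstention can only move $y$ forward from its position under $A$, so $y$ is exposed. If $y\in B$, then under the new ballot $x$ has score at most one and beats $y$, which has score at least one; hence $x\triangleright y$. So whether $y\in F$ or $y\in B$, an improving swap would be an objection. This proves the claim, and Lemma 2(b) gives $U_i(W')\le U_i(W)$.

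*The final statement.* Suppose that $A_i=\emptyset$ and that $i$ objects to $y$ through $(x,y)$. Let her approve $x$ and all members of $W$ that finish behind $y$. Since $y$ is exposed, this ballot has length at most $R$.

Each candidate she approves now beats $y$. This is immediate if $y\in F$. If $y\in V$, each of them either has score two, or has score one and is earlier than $y$. The members of $W$ that were ahead of $y$ remain so, and $y$ still beats every loser other than $x$. The outcome is $W-y+x$, which she strictly prefers, a contradiction. ∎

With unrestricted ballots every winner is exposed, and deterrence has a simple ordinal counterpart: an objector must be responsible for a winner later than the one she would like to remove. This is also enough when voters care far more about their higher-ranked candidates.

**Definition 6.** *[Steep utilities]* Voter $i$'s utility is *steep* if $U_i(W)>U_i(W')$ whenever, for some $j\le j^*(i)$, her $j$ favourite candidates all lie in $W$ but not all in $W'$.

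Any ranking and full-rank weights admit a steep utility. Give the $r$-th favourite candidate utility $\varepsilon^r$, where $0<\varepsilon\sum_j\lambda^{(i)}_j<\min_{j\le j^*(i)}\lambda^{(i)}_j$. For $W,W'$ as in the definition, let $r$ be the first rank missing from $W'$. Then
$$U_i(W)-U_i(W')\ge\lambda_r^{(i)}\varepsilon^r-\varepsilon^{r+1}\sum_j\lambda_j^{(i)}>0.$$

**Theorem 2.** *Suppose that utilities are full-rank and $R=k$. Every lazy-PNE $(W,A)$ satisfies (i), (ii) and*

(iv) *whenever $i$ objects to $y$, we have $y\in V(W)$ and $A_i$ contains a candidate later than $y$.*

*If all utilities are steep, then (i), (ii) and (iv) are also sufficient. Hence, for given rankings and full-rank weights, these conditions hold if and only if $(W,A)$ is a lazy-PNE for some utilities inducing the rankings.*

*Proof.* Use $F$, $V$ and $B$ as above. Suppose that in a lazy-PNE, voter $i$ objects through $(x,y)$ and (iv) fails for this objection. Let her cast the ballot $W'=W-y+x$. All members of $W'$ then have positive score, and all other candidates except possibly $y$ have score zero.

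If $y\in F\cup A_i$, then $y$ has score zero too. Otherwise $y\in B$ has score one. It is then beaten by the other members of $B$, which have score two, and by the members of $F\cup A_i\cup\{x\}$, which are all earlier. In both cases $W'$ is elected, contradicting Lemma 2(a).

Conversely, assume (i), (ii), (iv) and steepness, and let a ballot of voter $i$ elect $W'$. If $A_i\not\subseteq W'$, then $P_i(W)\not\subseteq W'$, and steepness gives $U_i(W')<U_i(W)$.

Now let $A_i\subseteq W'$, and suppose that $(x,y)$ is improving for some $x\in W'\setminus W$ and $y\in W\setminus W'$. If $y\in F$, this contradicts (iv). If $y\in B$, then the members of $A_i\cup\{x\}$ have score at most one and beat $y$, so they are all earlier than $y$. This again contradicts (iv). Lemma 2(b) gives $U_i(W')\le U_i(W)$. Thus (iii) holds, and Theorem 1 applies. ∎

The following consequences will be used repeatedly. Part (c) is due to Lee [6], and part (b) sharpens his Lemma 5.

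**Corollary 1.** *Suppose that utilities are full-rank and $R=k$.*

(a) *At an equilibrium committee $W$, nobody objects to a member of $F(W)$ or to the latest member of $W$, and at most $k-1$ voters object at all.*

(b) *If $W$ is an equilibrium committee and $W^*\not\subseteq W$, then $W=\bigcup_iP_i(W)$.*

(c) *If $|W^*|\le k$, there is exactly one equilibrium committee. It consists of $W^*$ and the $k-|W^*|$ earliest other candidates.*

*Proof.* (a) The first assertions follow from (iv). Ballots are disjoint, and each objector approves a winner other than the earliest one, which gives the bound.

(b) The members of $V(W)$ have sponsors by (i) and (ii). Some voter $i$ has her favourite loser $x$ in $W_i^*$. She objects to no member of $F(W)$, so she prefers them all to $x$, and therefore sponsors them.

(c) If an equilibrium committee $W$ did not contain $W^*$, then (b) would give $W\subsetneq W^*$, which is impossible. Also $V(W)\subseteq W^*$, so $W$ has the stated form. For this committee nobody has an improving swap, and every member of $V(W)$ has a sponsor. Theorem 1 applies. ∎

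Under full rank, Lee's Theorem 2 follows from part (a). Indeed, a voter who has the latest winner among her $j^*(i)$ favourite winners must prefer it to all earlier losers, or she would object to it. Also, if $|W^*|>k$ and $W=\{c_1,\dots,c_k\}$, some voter objects to a member of $F(W)=W$. The next example shows that these conditions are not sufficient, and that rankings alone cannot decide existence.

**Example 1.** Let $k=R=2$ and $a\triangleright b\triangleright y\triangleright z\triangleright e$. Two additive voters have the rankings
$$\succ_1:\ y,z,a,b,e\qquad\qquad\succ_2:\ z,e,a,b,y.$$
By Corollary 1, an equilibrium committee lies in $W^*=\{y,z,e\}$ and omits $e$, to which voter 1 would object. This leaves $W=\{y,z\}$, which meets Lee's conditions. Only voter 2 objects, and she sponsors only $z$, so we need $A_1=\{y\}$ and $A_2=\{z\}$. Then $G_{2,2}=\{a,b\}$. A lazy-PNE therefore exists if and only if
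$$u_2(y)+u_2(z)\ge u_2(a)+u_2(b).$$

### 5.2. Replicated electorates and ballot-length restrictions

At most $k$ voters take part in an equilibrium. An objection shared by more than $k$ voters therefore cannot be deterred.

**Definition 7.** *[Replicated electorate]* The *type* of voter $i$ is the pair $(\succ_i,j^*(i))$. The electorate is *replicated* if each type that occurs belongs to at least $k+1$ voters.

**Theorem 3.** *Suppose that utilities are full-rank and the electorate is replicated. For every $R$, a committee $W$ is an equilibrium committee if and only if every member of $V(W)$ has a sponsor and no voter objects. In particular, an equilibrium committee under $R$ remains one under every $R'$ with $1\le R'\le R$.*

*Proof.* Sponsorship and objections depend on a voter only through her type. If somebody objects, then at least $k+1$ voters do. One of them abstains in any profile dividing $V(W)$, so necessity follows from Theorem 1.

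Conversely, each of the at most $k$ members of $V(W)$ has at least $k+1$ sponsors. Assign these members to distinct sponsors, and let everyone else abstain. Conditions (i)–(iii) hold.

Finally, lowering $R$ shrinks the set of exposed winners and leaves sponsorship unchanged. ∎

Lee [6] argues that restrictions may cause instability by encouraging voters to be lazy. Theorem 3 shows that, in a replicated electorate that is already lazy, their direct effect runs the other way. The effect can be large.

**Example 2.** Let $k\ge2$. Suppose that all voters are additive and rank $c_1,\dots,c_{k-1}$ first, and that each of $c_k,\dots,c_m$ is ranked $k$-th by somebody. Put $W^j=\{c_1,\dots,c_{k-1},c_j\}$ for $j\ge k$.

If $R<k$ and $j>k$, then $c_j$ has a sponsor and is not exposed in $W^j$. Nobody objects, so there are at least $m-k$ equilibrium committees.

If $R=k$, there are none. By Corollary 1(b), only the committees $W^j$ are possible. For $j>k$, a voter who ranks $c_k$ in position $k$ objects to the latest winner. For $j=k$, a voter who ranks $c_m$ in position $k$ objects to $c_k\in F(W^k)$. Both contradict Corollary 1(a).

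### 5.3. The number of equilibrium committees

Example 2 shows that for $R<k$ the number of equilibrium committees is not bounded in terms of $k$. With unrestricted ballots it is. Let $M(k)$ be the supremum of this number over all elections with committee size $k$, full-rank utilities and $R=k$, with any numbers of voters and candidates.

**Theorem 4.** *For every $k\ge1$,*
$$2^{k-1}\le M(k)\le 2^{k+1}-k-2.$$
*The lower bound holds already for additive utilities.*

The idea behind the upper bound is that the supporters of one equilibrium are objectors at another, and only a few objectors can be deterred. By Corollary 1(c), we may assume that $|W^*|>k$. Every member of an equilibrium committee then has a sponsor. Theorem 2 shows that in any lazy-PNE $(W,A)$,
$$x\in W_i^*\setminus W,\quad y\in W,\quad x\triangleright y,\quad x\succ_i y\quad\Longrightarrow\quad A_i\text{ contains a candidate later than }y.\tag{1}$$

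**Definition 8.** *[Challengers]* A loser $x$ is a *challenger* to $W$ if there is a voter $i$, called a *witness*, such that $x$ is her favourite loser, $x\in W_i^*$, and some $y\in W$ satisfies $x\triangleright y$ and $x\succ_i y$. Let $X(W)$ be the set of challengers.

Witnesses object, and distinct challengers have distinct witnesses. Hence $|X(W)|\le k-1$ for every equilibrium committee $W$.

Write $W'<W$ if the latest candidate belonging to exactly one of $W,W'$ belongs to $W$. This is a linear order: it compares committees lexicographically after listing their members from latest to earliest.

**Lemma 3.** *Suppose that utilities are full-rank, $R=k$ and $|W^*|>k$. Let $W'<W$ be equilibrium committees, and let $y$ be the latest member of $W\setminus W'$. Let $s$ be the number of members of $W$ later than $y$; these are also the members of $W'$ later than $y$. Then*

(a) *$X(W)\cap W'\ne\emptyset$;*

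(b) *$|X(W')\setminus W|\le s$.*

*Proof.* (a) Take $z\in W'\setminus W$ and a voter $i$ with $z\in P_i(W')$. Let $x$ be her favourite candidate outside $W$. Since $x\succeq_i z$, we have $x\in P_i(W')\subseteq W'\cap W_i^*$. As $y\notin W'$, it follows that $x\succ_i y$. As $x\in W'\setminus W$, we have $x\triangleright y$. Thus $x\in X(W)\cap W'$.

(b) Fix a lazy-PNE $(W,A)$. Let $x\in X(W')\setminus W$ have witness $i$, and choose $y'\in W'$ with $x\triangleright y'$ and $x\succ_i y'$. Note that $x\ne y$. We show that $A_i$ contains a candidate later than $y$.

If $x\triangleright y$, then (1) applies to $x$ and $y$, because $x$ is her favourite candidate outside $W'$ and $y\notin W'$. If $y\triangleright x$, then $y'$ is later than $y$. Hence $y'\in W$, and (1) applies to $x$ and $y'$.

The witnesses of distinct challengers have disjoint ballots, and only $s$ members of $W$ are later than $y$. This proves (b). ∎

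We combine the lemma with the following published result.

**Proposition 2 (Füredi [3]).** *Let $0\le t\le\min(a,b)$. Let $S_1,\dots,S_p$ be sets of size $a$, and let $T_1,\dots,T_p$ be sets of size $b$. Suppose that $|S_j\cap T_j|\le t$ for all $j$, and $|S_j\cap T_{j'}|>t$ whenever $j<j'$. Then*
$$p\le\binom{a+b-2t}{a-t}.$$

*Proof of Theorem 4. Upper bound.* For $0\le h\le k-1$, let $\mathcal E_h$ be the set of equilibrium committees with exactly $h$ challengers. Lemma 3(a) shows that a member of $\mathcal E_0$ must be the least equilibrium committee under $<$. So $|\mathcal E_0|\le1$.

Fix $h\ge1$. For $W\in\mathcal E_h$, let $L(W)$ consist of its $h-1$ latest members, and put $S(W)=X(W)\cup L(W)$. Then
$$|S(W)|=2h-1,\qquad |S(W)\cap W|=h-1.$$
Consider $W'<W$ in $\mathcal E_h$.

- If $L(W')=L(W)$, Lemma 3(a) gives $|S(W)\cap W'|\ge h$.
- If $L(W')\ne L(W)$, then $s<h-1$ in Lemma 3. So $W$ contains at least $s$ members of $L(W')$ and, by Lemma 3(b), at least $h-s$ members of $X(W')$. Hence $|S(W')\cap W|\ge h$.

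List $\mathcal E_h$ in increasing order. The committees sharing a value of $L$ form a consecutive block. Reverse the order within each block. In the resulting list, $|S(W)\cap\widetilde W|>h-1$ whenever $W$ precedes $\widetilde W$. Proposition 2, with $a=2h-1$, $b=k$ and $t=h-1$, gives $|\mathcal E_h|\le\binom{k+1}{h}$. Therefore
$$M(k)\le\sum_{h=0}^{k-1}\binom{k+1}{h}=2^{k+1}-k-2.$$

*Lower bound.* The candidates are $c_1$, candidates $g_1,\dots,g_k$, and disjoint blocks $B_j=\{b_{j,1},\dots,b_{j,k-j}\}$ for $1\le j\le k$. The priority order is
$$c_1\triangleright B_1\triangleright\dots\triangleright B_k\triangleright g_k\triangleright\dots\triangleright g_1,$$
with any order inside each block. There are $k$ voters with steep additive utilities. Voter $j$ ranks
$$g_1,\dots,g_j,\ b_{j,1},\dots,b_{j,k-j}$$
first, followed by all remaining candidates from latest to earliest.

Choose $1\le s\le k$ and nonnegative integers $r_1,\dots,r_s$ with sum $k-s$. Put $A_j=\{g_j,b_{j,1},\dots,b_{j,r_j}\}$ for $j\le s$, and let the other voters abstain. Let $W$ be the union of these ballots. Since $c_1$ loses, $V(W)=W$, and conditions (i) and (ii) hold. We check (iv).

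A voter $j\le s$ sponsors $g_1,\dots,g_j$, so she does not object to them. Every other winner is earlier than $g_j\in A_j$.

A voter $j>s$ sponsors $g_1,\dots,g_s$. Any other winner $y$ lies in $B_1\cup\dots\cup B_s$. So $y$ and all earlier candidates lie in the part of her ranking that runs from latest to earliest. She prefers $y$ to every earlier candidate, and hence has no objection.

By Theorem 2, $W$ is an equilibrium committee. Different choices give different committees, and their number is $\sum_{s=1}^k\binom{k-1}{s-1}=2^{k-1}$. ∎

For $k=1$ both bounds equal one, in agreement with the uniqueness result of Elkind et al. [2].

### 5.4. Finding an equilibrium

In this subsection utilities and weights are rational numbers given in binary. Proposition 1 lets us check a given profile in polynomial time. The difficulty lies in finding a division of the winners that deters several objectors at once, and this can encode a number-partitioning problem. The reduction is in the appendix.

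**Theorem 5.** *With unrestricted ballots and additive utilities, it is NP-complete to decide whether a lazy-PNE exists, and also whether a given committee is an equilibrium committee. Both statements hold with only two voters. When the number of voters is part of the input, both problems are strongly NP-complete.*

The hardness requires large committees. An equilibrium committee has few challengers, so it can be recovered by a short sequence of binary choices.

**Theorem 6.** *Suppose that utilities are full-rank and $R=k$. All equilibrium committees can be listed in time $12^k$ times a polynomial in the input size. If the electorate is replicated, there is at most one equilibrium committee, and in polynomial time one can find it or determine that none exists.*

*Proof.* By Corollary 1(c), assume that $|W^*|>k$. We maintain sets $K$ and $D$ of accepted and rejected candidates, both initially empty. Call a candidate *pending* if it is not in $D$ and, for some voter $i$, it is her favourite candidate outside $K$ and lies in $W_i^*$.

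Take the earliest pending candidate $x$, and branch on adding it to $K$ or to $D$. Output $K$ once $|K|=k$. Abandon a branch if $|D|=k$ or nothing is pending. The search has depth less than $2k$, so it outputs at most $4^k$ committees.

Let $W$ be an equilibrium committee, and follow the branch that accepts $x$ exactly when $x\in W$. While $K\ne W$, some member of $W\setminus K$ has a sponsor $i$. Her favourite candidate $y$ outside $K$ lies in $P_i(W)$, so it is pending.

Suppose that the earliest pending candidate $x$ is not in $W$. Then $x\triangleright y$. A voter who makes $x$ pending has $x$ in her ideal set and prefers it to every other candidate outside $K$, including $y$ and all other losers. Hence $x\in X(W)$. It follows that $D\subseteq X(W)$ throughout, so this branch is never abandoned and it outputs $W$.

It remains to test each output $W$. For every voter $i$ and every $S\subseteq V(W)$, check whether $A_i=S$ satisfies her conditions in (ii) and (iii). Then compute, for $j=1,\dots,n$, the subsets of $V(W)$ that can be partitioned into such ballots for the first $j$ voters. Each step examines at most $3^k$ pairs consisting of a set and one of its subsets. By Theorem 1, $W$ is an equilibrium committee exactly when $V(W)$ is obtained at the last step. This gives the stated running time.

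In a replicated electorate, Theorem 3 gives $X(W)=\emptyset$ for every equilibrium committee. Only the branch that never rejects can produce one, and Theorem 3 tests its output in polynomial time. ∎

## 6. Conclusion

We have characterised the lazy equilibria of multi-winner approval voting with lexicographic tie-breaking and OWA utilities, for all committee sizes and ballot-length restrictions. Under full rank, what is new relative to the single-winner case is that an objecting voter can be deterred by her responsibility for other winners. With unrestricted ballots, this makes equilibria depend on cardinal utilities, allows $\Theta(2^k)$ of them, and makes existence NP-complete. All three effects disappear in replicated electorates.

The bounds in Theorem 4 differ by a factor of less than four, and we have not determined $M(k)$ exactly. Our counting bound and listing algorithm also assume full rank and unrestricted ballots. Example 2 shows that the counting bound fails for $R<k$. We leave open whether a similar bound holds without full rank.

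## Appendix

*Proof of Lemma 2.* Write $j^*=j^*(i)$.

(a) Put $W'=W-y+x$. Since $x\succ_i y$, we have $W'_{(j)}\succeq_i W_{(j)}$ for all $j$. Since $x\succ_i W_{(j^*)}$, we have $x=W'_{(j)}$ for some $j\le j^*$. At this position the comparison is strict, because $x\notin W$, and the weight is positive.

(b) We may assume that $W'\ne W$. Let $x$ be $i$'s favourite member of $W'\setminus W$. We claim that $W_{(j)}\succeq_i W'_{(j)}$ for all $j\le j^*$.

If $W_{(j^*)}\succ_i x$, then every member of $W'$ preferred to $W_{(j)}$ belongs to $W$. There are at most $j-1$ of these, and the claim follows. If $x\succ_i W_{(j^*)}$, the hypothesis shows that every member of $W\setminus W'$ is preferred to $x$. Then $W$ arises from $W'$ by replacing members with preferred candidates, and the claim follows again.

Hence $U_i(W')\le U_i(W)$. Finally, a candidate in $P_i(W)\setminus W'$ equals $W_{(j)}$ for some $j\le j^*$ and differs from $W'_{(j)}$. By full rank, this makes the inequality strict. ∎

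*Proof of Theorem 5.* Both problems are in NP by Proposition 1.

We reduce from the following problem. Given $n\ge2$ and positive integers $\beta,a_1,\dots,a_p$ with $\sum_ja_j=n\beta$, can the $a_j$ be split into $n$ groups, each with sum $\beta$? For $n=2$ this is Partition, which is NP-complete. For variable $n$ it contains 3-Partition, which is strongly NP-complete [4].

*The election.* Put $k=p+2$ and $Z=\{z_1,\dots,z_p\}$. The candidates, in priority order, are
$$x_1\triangleright\dots\triangleright x_k\triangleright y_1\triangleright y_2\triangleright z_1\triangleright\dots\triangleright z_p\triangleright e_1\triangleright e_2.$$
There are $n$ additive voters. Voter 1 is of kind 1, and the others are of kind 2. Write $\bar s=3-s$. A voter of kind $s$ has the following *base values*.

| Candidate | $z_j$ | $y_s,\ e_s,\ x_1,\dots,x_k$ | $y_{\bar s}$ | $e_{\bar s}$ |
|---|---|---|---|---|
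| Base value | $a_j$ | $0$ | $\tfrac12-\beta$ | $-\beta$ |

Her utilities are obtained by adding distinct multiples of $1/(4km)$ from $[0,1/(4k)]$, chosen so that her ranking has the form
$$Z\ \succ\ y_s\ \succ\ e_s\ \succ\ \{x_1,\dots,x_k\}\ \succ\ y_{\bar s}\ \succ\ e_{\bar s}.$$
These additions change the utility difference between two committees by at most $1/4$. After multiplication by $4km$, all utilities are integers bounded in absolute value by a polynomial in $p$ and $n\beta$.

*Only one committee is possible.* We have $W^*=Z\cup\{y_1,y_2,e_1,e_2\}$, which has size $k+2$. By Corollary 1(b), an equilibrium committee lies in $W^*$, so $x_1$ loses. If the committee contained $e_1$ or $e_2$, its latest member would be ranked last by some voter. She would object to it through $x_1$, contrary to Corollary 1(a). The only possibility is therefore
$$W=Z\cup\{y_1,y_2\}.$$
Here $V(W)=W$. A voter of kind $s$ sponsors exactly $Z\cup\{y_s\}$, and her base value for $W$ is $(n-1)\beta+\tfrac12$. We show that $W$ is an equilibrium committee if and only if the required split exists.

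*Suppose that the split exists.* Let voter $i$ approve the members of $Z$ corresponding to the $i$-th group. In addition, let voter 1 approve $y_1$ and voter 2 approve $y_2$. Conditions (i) and (ii) hold.

Let another ballot of a voter $i$ of kind $s$ elect $W'$. If $y_{\bar s}\in W'$, then $W\setminus W'\subseteq P_i(W)$, and she does not gain by Lemma 2(b). Suppose that $y_{\bar s}\notin W'$. This candidate still has an approval from another voter. The members of $A_i\cap Z$ are later and have score at most one, so they lose as well. All base values outside $Z$ are nonpositive, so the base value of $W'$ is at most $(n-1)\beta$, and she is worse off. Thus (iii) holds, and $W$ is an equilibrium committee.

*Suppose that no split exists.* In any profile dividing $W$, some voter $i$ has $\sum_{z_j\in A_i}a_j\le\beta-1$. Let her cast the ballot $W'$ consisting of $Z\setminus A_i$ and enough of $x_1,\dots,x_k$ to make $k$ candidates.

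The members of $Z\setminus A_i$ now have score two, and the chosen $x_j$ have score one. Outside $W'$, only $y_1$ and $y_2$ can have positive score. Their scores are at most one, and they are later than every $x_j$. So $W'$ is elected. Its base value is at least $(n-1)\beta+1$, so she strictly gains. Hence $W$ is not an equilibrium committee. ∎
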